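\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Higher order learning curves and a critical exponent\\
in statistical learning theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the renormalizable condition, average Bayes learning curves obey a
universal law with remainder $o(1/n)$. For general singular models the size of
this remainder has not been known. In this paper, we define a birational
invariant $\theta\in(0,\infty]$ and prove that, at inverse temperature $\beta$,
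the universal law extends to an asymptotic expansion of every order below
$\theta/\beta$. The expansion is in powers of $1/n$ if the multiplicity $m$ is
one, and in powers of $1/\log n$ otherwise. In particular, the second term
$-(m-1)/(n\log n)$ of the Bayes generalization error is established without
assuming that an expansion exists. We also prove that the order $\theta/\beta$
is exact for every model with finite $\theta$ at low temperature, and at all but
countably many temperatures under a uniqueness condition that holds whenever
$m=2$. At this order, rare samples produce a term whose exponent can be
irrational, even for a network with one hidden unit.
\end{abstract}

\section{Introduction}

Neural networks, mixtures and many other learning machines are singular, so
their posterior distributions are not asymptotically normal. Their learning
curves can nevertheless be found by resolution of singularities
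\cite{W2001,W2009}. Watanabe \cite{W2010} identified a sufficient condition for
this method, called renormalizability. He showed that under this condition the
$1/n$ terms of six average observables are given by two constants, the log
canonical threshold $\lambda$ and the singular fluctuation $\nu$. This is the
universal law. Its remainder is $o(1/n)$, both there and in the later treatments
\cite{WJMLR,W2018}.

Much less is known beyond the leading term. Higher order expansions are
available for regular models \cite{Komaki,W2018} and for nonrandom singular
Laplace integrals \cite{AGV,Lin}. The average free energy grows as
$\lambda\log n-(m-1)\log\log n+O(1)$, where $m$ is the multiplicity of
$\lambda$. This suggests that the generalization error at $\beta=1$ is
\begin{equation}\label{eq:conj}
\frac{\lambda}{n}-\frac{m-1}{n\log n}+o\Bigl(\frac1{n\log n}\Bigr).
\end{equation}
The derivation of eq.(\ref{eq:conj}) in \cite{W2001} needs a hypothesis on the
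increments of the $O(1)$ term. The formula is sometimes quoted without it
\cite[eq.(10)]{NW}, but we know of no general proof. The closest work is that of
Kariya \cite{Kariya}, who computed the $1/\log n$ correction to the functional
variance for two-parameter mixtures and for product models. An upper bound on the
angle between score functions is used there to secure integrability.

In this paper, we study all renormalizable analytic models, realizable or not.
We define a critical exponent $\theta$ and expand all six observables to every
order below $\theta/\beta$ (Theorem \ref{thm:1}). This contains the universal
law and eq.(\ref{eq:conj}), with rates. We then determine the sign and the exact
exponent of the term at order $\theta/\beta$ (Theorem \ref{thm:2}). It follows
that there is no model for which $\theta$ can be replaced by a larger constant.

\section{Bayes Learning Theory}

Let $X,X_1,\dots,X_n$ be independent with density $q(x)$. Let $p(x|w)$ be a
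model and $\varphi(w)$ a prior density on $W\subset\RR^d$. For $0<\beta<\infty$,
we write $\av{\cdot}$ and $\Var$ for the mean and variance under the posterior,
which is proportional to $\varphi(w)\prod_ip(X_i|w)^\beta$. The Bayes
observables of \cite{W2010} are
\begin{align*}
B_g&=-E_X\log\av{p(X|w)},&B_t&=-\tfrac1n\textstyle\sum_i\log\av{p(X_i|w)},\\
G_g&=-E_X\av{\log p(X|w)},&G_t&=-\tfrac1n\textstyle\sum_i\av{\log p(X_i|w)},\\
Y_g&=E_X\Var(\log p(X|w)),&Y_t&=\tfrac1n\textstyle\sum_i\Var(\log p(X_i|w)).
\end{align*}
Suppose that $L(w)=-E_X\log p(X|w)$ has a finite minimum $L_0$, and that all
minimizers give the same density $p_0$. Put
\[
f(x,w)=\log\frac{p_0(x)}{p(x|w)},\qquad K(w)=E_Xf(X,w)=L(w)-L_0 .
\]
Throughout the paper we make the usual assumptions of singular learning theory;
compare \cite[Section 2.3]{WJMLR}.
\begin{itemize}
\item[(A1)] The set $W=\{w\in W':\pi_1(w)\ge0,\dots,\pi_l(w)\ge0\}$ is compact
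and is the closure of its interior. Here $W'$ is open and connected, and the
$\pi_i\not\equiv0$ are analytic on $W'$. Also $\varphi=\varphi_1\varphi_2$, with
$\varphi_1\ge0$ analytic and $\varphi_2>0$ smooth on $W'$.
\item[(A2)] The map $w\mapsto f(\cdot,w)$ extends to an $L^6(q)$-valued analytic
function on $W'$, and $K\not\equiv0$.
\item[(A3)] (Renormalizability.) For some $c>0$, one of the inequalities
$K(w)\ge c\,D(p_0\|p_w)$ and $K(w)\ge c\,E_Xf(X,w)^2$ holds on a neighborhood
of $\{K=0\}$ in $W$.
\end{itemize}
Here $D$ is the relative entropy. The first inequality in (A3) is that of
\cite{W2010}, and the second is its later form \cite{WJMLR,W2018}. We say that
the model \emph{has all moments} if (A2) holds in $L^i(q)$ for every finite $i$.

For an observable $O$, let $O_n=n(E[O]-L_0)$ for the four losses, and
$O_n=nE[O]$ for $Y_g$ and $Y_t$. The universal law states that
$O_n\to c_1\lambda+c_2\nu$, with the following coefficients.
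\[
\begin{array}{c|ccccc}
O&B_g&B_t&G_g&G_t&Y_g,\ Y_t\\\hline
c_1&1/\beta&1/\beta&1/\beta&1/\beta&0\\
c_2&1-1/\beta&-1-1/\beta&1&-1&2/\beta
\end{array}
\]
Here $-\lambda$ is the largest pole of $\int K^z\varphi\,dw$, and $m$ denotes
its order. The definition of $\nu$ is recalled in Section \ref{sec:exp}. Our
proofs do not assume the universal law. Note that $c_2=0$ only for $B_g$ at
$\beta=1$.

\begin{definition}
The \emph{scale} is $\ell=n$ if $m=1$, and $\ell=\log n$ if $m\ge2$. The
\emph{deviation} from the universal law is
\[
e_n=\begin{cases}(O_n-\lambda)\log n+m-1&\text{if $m\ge2$ and $c_2=0$},\\
O_n-c_1\lambda-c_2\nu&\text{otherwise}.\end{cases}
\]
\end{definition}

Our purpose is to find the asymptotic behavior of $e_n$. The letters $c$ and $C$
denote positive constants, which may change from line to line.

\section{Resolution and the Critical Exponent}

We first put the model in standard form, following \cite{W2009,W2010}. By the
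resolution theorem \cite{Hironaka,W2009}, there is a proper analytic map $g$ from
a manifold onto a neighborhood of $W$, which is an isomorphism off the zeros of
$K\varphi_1\pi_1\cdots\pi_l$, such that the pullback of each factor and the
Jacobian are locally monomials times nonvanishing functions.

Cover $g^{-1}(W)$ by finitely many cubes $(-1,1)^d$ whose closures lie in such
charts, and take a smooth partition of unity whose members are positive on their
cubes. Cut the cubes into orthants, keep those lying over $W$, and substitute
$\pm u_j^2$ for the $j$th coordinate. We obtain a finite disjoint union $\cM$ of
cubes $[0,1]^d$, a map $g:\cM\to W$, and a measure $\mu$ with image
$\varphi\,dw$. On each cube,
\[
K(u):=K(g(u))=u^{2k}\kappa(u)^2,\qquad d\mu=u^h\phi(u)\,du .
\]
Here $k$ and $h$ are multi-indices, $\kappa$ and $\phi$ are smooth on the closed
cube, $\kappa>0$, and $\phi>0$ on $[0,1)^d$.

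The analytic function $F(u)=f(\cdot,g(u))$ is divisible by $u^k$. Indeed, since
$y+e^{-y}-1\ge c\min(y^2,1)$, either form of (A3) gives
$\int\min(F^2,1)\min(q,p_0)\,dx\le CK$ near $\{K=0\}$. Fix all coordinates but
$u_j$, and suppose that $F=u_j^i(F_0+o(1))$ as $u_j\downarrow0$, with $i<k_j$.
Divide by $u_j^{2i}$ and apply Fatou's lemma along an almost everywhere
convergent sequence. As $p_0>0$ holds $q$-almost everywhere, $F_0=0$. Hence
\[
f(X,g(u))=\sqrt{K(u)}\,a(X,u),\qquad E_Xa(X,u)=\sqrt{K(u)}.
\]
By the local power series, $a(X,\cdot)$ has a smooth version, all of whose $C^p$
norms are in $L^6$. They are in every $L^i$ if the model has all moments.

Let $\|\cdot\|$ be the norm of the Sobolev space $H^p(\cM)$, where $p$ is large
enough that it controls all derivatives in use. Put $\bar a=\sqrt K-a$ and
$\xi_n=n^{-1/2}\sum_i\bar a(X_i,\cdot)$. Then
\[
\sum_if(X_i,g(u))=t-\sqrt t\,\xi_n(u),\qquad t=nK(u).
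\]
Let $\xi$ be the centered Gaussian element with the covariance of $\bar a$. It
belongs to every $H^p$, and Fernique's theorem gives $E\exp(c\|\xi\|^2)<\infty$
for some $c>0$ \cite{Bogachev}. We also use the Hilbert space inequality
$E\|\sum_{i\le n}V_i\|^j\le C_jn^{j/2}\max_iE\|V_i\|^j$ for independent centered
$V_i$ and $j\ge2$ \cite{LT}.

For $k_j>0$ put $\lambda_j=(h_j+1)/(2k_j)$. If $K(u)=0$, let $\lambda(u)$ be the
minimum of $\lambda_j$ over the indices with $u_j=0$ and $k_j>0$, and let $m(u)$
be the number of these indices that attain it. Then $\lambda=\min\lambda(u)$ and
$m=\max\{m(u):\lambda(u)=\lambda\}$. Let $Q$ be a common multiple of all nonzero
$2k_j$. Define a set $\Sigma$, a gap function $\delta$ on it, and a set of orders
$\Lambda$ by
\[
\begin{array}{llll}
m=1:&\Sigma=\{K=0\},&\delta(u)=\lambda(u)-\lambda,&\Lambda=\{0,1/Q,2/Q,\dots\},\\
m\ge2:&\Sigma=\{\lambda(u)=\lambda\},&\delta(u)=m-m(u),&\Lambda=\{0,1,2,\dots\}.
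\end{array}
\]
Each $\Sigma_r=\{u\in\Sigma:\delta(u)\le r\}$ is a union of faces of the form
$\{u_j=0,\ j\in I\}$. Let $\Delta\subset\Lambda$ be the finite set of positive
values of $\delta$.

\begin{definition}
For $\zeta\in C(\cM)$ and $y_+=\max(y,0)$, put
\[
M_r(\zeta)=\frac14\max_{u\in\Sigma_r}\zeta(u)_+^2\quad(r\ge0),\qquad
A_r(\zeta)=\frac{M_r(\zeta)-M_0(\zeta)}r\quad(r\in\Delta).
\]
For $v\in L^2(q)$ let $\zeta_v(u)=E_X[v(X)\bar a(X,u)]$. The \emph{critical
exponent} is
\begin{equation}\label{eq:theta}
\theta=\min_{r\in\Delta}\theta_r,\qquad
\frac1{\theta_r}=2\sup_{E_Xv(X)^2\le1}A_r(\zeta_v).
\end{equation}
We set $\theta=\infty$ if $\Delta$ is empty. In all cases $0<\theta\le\infty$.
\end{definition}

From now on we write
\[
s=\theta/\beta,\quad M_r=M_r(\xi),\quad N_r=e^{\beta A_r(\xi)},\quad
N=\max\bigl(\{1\}\cup\{N_r:r\in\Delta\}\bigr).
\]
It will turn out that $N$ is roughly the scale beyond which the posterior
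concentrates on $\Sigma_0$.

\begin{lemma}\label{lem:tail}
As $y\to\infty$, $\log P(N_r>y)/\log y\to-\theta_r/\beta$. In particular,
$E[N^\rho]<\infty$ for $\rho<s$.
\end{lemma}

\begin{proof}
Let $I(\zeta)=\inf\{E_Xv^2/2:\zeta_v=\zeta\}$. The large deviation theorem for
Gaussian measures \cite[Section 4.9]{Bogachev} states that, for a Borel set
$F\subset C(\cM)$, the limit points of $-y^{-1}\log P(\xi/\sqrt y\in F)$ lie
between the infima of $I$ on the closure and on the interior of $F$. Take
$F=\{A_r>1\}$. Since $A_r$ is continuous and positively homogeneous of degree
two, both infima equal $\theta_r$.
\end{proof}

The next lemma is the classical expansion of the state density \cite{AGV,W2009}.
We prove it because we need to know where each coefficient is supported. Let
$F_{r,j}$ be the set of $u$ that have at least $j+1$ indices $i$ with $u_i=0$,
$k_i>0$ and $\lambda_i\le r$. For smooth $\Psi$ on $(0,\infty)\times\cM$, put
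\[
|\Psi|_p=\max_{i+|\gamma|\le p}\ \sup_{t,u}\ (1+t)^p\,
|(t\partial_t)^i\partial_u^\gamma\Psi(t,u)| .
\]

\begin{lemma}\label{lem:mellin}
There are linear functionals $\cD_{r,j}$, for $r=1/Q,2/Q,\dots$ and $0\le j<d$,
such that for every $R>0$, some $p$, and all real $n\ge1$,
\[
\int\Psi(nK(u),u)\,d\mu=\sum_{r\le R}\sum_j\int_0^\infty
\Bigl(\frac tn\Bigr)^r\Bigl(\log\frac nt\Bigr)^j\cD_{r,j}[\Psi(t,\cdot)]\,
\frac{dt}t+O(n^{-R}|\Psi|_p).
\]
The value $|\cD_{r,j}[b]|$ is at most a constant times the maximum on $F_{r,j}$
of finitely many derivatives of $b$, and is zero if $F_{r,j}$ is empty. The
functional $\cD_{\lambda,m-1}$ is a finite positive measure with support
$\Sigma_0$. The same statements hold with $u^hdu$ in place of $\mu$.
\end{lemma}

\begin{proof}
The function $\hat\Psi(z,u)=\int_0^\infty t^{z-1}\Psi\,dt$ is holomorphic for
$0<\Re z<p$. On closed substrips, integration by parts gives
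$|\partial_u^\gamma\hat\Psi|\le C|\Psi|_p|z|^{-i}$ for $i+|\gamma|\le p$. For
$0<\Re z<\lambda$, the Mellin transform in $n$ of the left side is
$\int K^{-z}\hat\Psi(z,u)\,d\mu$.

To continue $\int K^{-z}b\,d\mu=\int u^{h-2kz}\kappa^{-2z}\phi b\,du$, apply in
each variable with $k_j>0$ the identity
\[
\int_0^1v^\alpha F(v)\,dv=\sum_{l<i}\frac{F^{(l)}(0)}{l!\,(\alpha+l+1)}
+\int_0^1v^\alpha\Bigl(F(v)-\sum_{l<i}\frac{F^{(l)}(0)v^l}{l!}\Bigr)dv,
\]
with $i$ large in terms of $R$. The result is a finite sum of terms
$\Phi(z)\prod_{j\in I}(h_j+l_j+1-2k_jz)^{-1}$. Each $\Phi$ is holomorphic for
$0<\Re z<R+1$, and is bounded there by a polynomial in $|z|$ times finitely many
derivatives of $b$ on the face $\{u_j=0,\ j\in I\}$. If a term has a pole of
order at least $j+1$ at $r$, its face lies in $F_{r,j}$. Define $\cD_{r,j}$ by
writing the principal part at $r$ as $\sum_jj!\,\cD_{r,j}[b]\,(r-z)^{-j-1}$.
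This gives the stated bound. Mellin inversion, with the contour moved slightly to
the right of $\Re z=R$, gives the expansion for large $p$.

A pole of order $m$ at $\lambda$ comes from the cubes in which
$I=\{j:\lambda_j=\lambda\}$ has $m$ elements. Each contributes a positive
multiple of the convergent integral of
$b\,\kappa^{-2\lambda}\phi\prod_{j\notin I}u_j^{h_j-2k_j\lambda}$ over
$\{u_j=0,\ j\in I\}$. These faces form $\Sigma_0$.
\end{proof}

Call a ball $U$ of radius less than one in a cube \emph{small} if every
coordinate that is nonzero at its center $u^0$ is nonzero on its closure. A small
ball that meets $\Sigma_r$ has its center in $\Sigma_r$. If $K(u^0)>0$, then $K$
is bounded below on $U$. If $K(u^0)=0$, put
$V(v)=v^{\lambda(u^0)}(1+|\log v|)^{m(u^0)-1}$. Then, for each $\eta>0$,
\begin{align}
\int_{U\cap\{K\le v\}}u^hdu&\le CV(v)\qquad(0<v\le1),\label{eq:up}\\
\mu\bigl(U\cap\{v\le K\le(1+\eta)v\}\bigr)&\ge cV(v)\qquad(v\text{ small}).
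\label{eq:low}
\end{align}
The bound (\ref{eq:up}) is Lemma \ref{lem:mellin} applied to a product of cutoff
functions in $t$ and $u$. For (\ref{eq:low}), let $I$ be the set of the $m(u^0)$
indices that attain $\lambda(u^0)$. Choose a box in $U$ on which
$u_j\in[0,\epsilon]$ for $j\in I$, and the other coordinates lie in short closed
subintervals of $(0,1)$. Put $x_j=-2k_j\log u_j$ for $j\in I$. If the box is
small enough, $\log K+\sum_Ix_j$ varies on it by less than
$\frac12\log(1+\eta)$. So the set in (\ref{eq:low}) contains a slab of fixed
width on which $\sum_Ix_j=|\log v|+O(1)$. In these coordinates the slab has
volume at least $c|\log v|^{m(u^0)-1}$, and $\mu$ has density at least
$c\exp(-\lambda(u^0)\sum_Ix_j)$. This proves (\ref{eq:low}).

\section{Generating Function and Gaussian Approximation}

In this section, we replace $\xi_n$ by $\xi$. For real $n\ge1$, let
$\av{\cdot}_{n,\zeta}$ be the mean under the probability measure proportional to
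$\exp(-\beta t+\beta\sqrt t\,\zeta(u))\,d\mu$, where $t=nK(u)$. The posterior
corresponds to $\zeta=\xi_n$.

\begin{lemma}\label{lem:mom}
For $i\ge0$, $\av{t^{i/2}}_{n,\zeta}\le C_i(1+\|\zeta\|_\infty)^i$, uniformly in
$n\ge1$ and $\zeta$.
\end{lemma}

\begin{proof}
By (\ref{eq:up}), (\ref{eq:low}) and compactness, $\mu(K\le v)$ is comparable to
$v^\lambda(1+|\log v|)^{m-1}$ for $v\le1$. Hence
$\mu(t\le v)\le Cv^\lambda\mu(t\le1)$ for $v\ge1$. Put $y=1+\|\zeta\|_\infty$.
The normalizing constant is at least $e^{-\beta y}\mu(t\le1)$. On
$\{t\ge16y^2\}$ we have $-t+\sqrt t\,\zeta\le-t/2-y$. This set therefore
contributes at most $\int t^{i/2}e^{-\beta t/2}d\mu/\mu(t\le1)\le C$, and its
complement contributes at most $(4y)^i$.
\end{proof}

\begin{definition}
A \emph{replica functional} is a finite linear combination of functions
\[
G_n(\zeta)=E_b\prod_{l=1}^{I}\av{t^{i_l/2}b_l}_{n,\zeta}.
\]
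Here the $i_l\ge0$ are integers, and the $b_l$ are random smooth functions on
$\cM$, not depending on $n$ or $\zeta$, with $E_b\prod_l\|b_l\|<\infty$ for every
$p$.
\end{definition}

For an observable with coefficients $(c_1,c_2)$, put
\[
T=c_1\beta\bigl(t-\tfrac12\sqrt t\,\xi\bigr)+\tfrac12c_2\sqrt t\,\xi .
\]
Let $n'=n$ for $B_g,G_g,Y_g$, and $n'=n-1$ for $B_t,G_t,Y_t$.

\begin{lemma}\label{lem:gauss}
We have $(n'/n)O_n=E\av T_{n',\xi}+O(n^{-1/2})$. If the model has all moments,
then for every $J$ there are replica functionals $G^{(j)}$ such that
\[
\frac{n'}nO_n=E\av T_{n',\xi}+\sum_{1\le j<J}(n')^{-j/2}E\,G^{(j)}_{n'}(\xi)
+O(n^{-J/2}).
\]
\end{lemma}

\begin{proof}
We use the generating function of \cite{W2010}, normalized as
$F_n(\alpha)=-E\log\av{e^{-\alpha f(X,w)}}$. By exchangeability,
\begin{align*}
E[B_g]-L_0&=F_n(1),&E[B_t]-L_0&=F_{n-1}(1+\beta)-F_{n-1}(\beta),\\
E[G_g]-L_0&=F_n'(0),&E[G_t]-L_0&=F_{n-1}'(\beta),\\
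E[Y_g]&=-F_n''(0),&E[Y_t]&=-F_{n-1}''(\beta).
\end{align*}
The number $(-1)^{j+1}n^{j/2}F_n^{(j)}(\alpha)$ is the expected $j$th cumulant of
$\sqrt t\,a(X,\cdot)$ under the field
$\zeta=\xi_n-\alpha a(X,\cdot)/(\beta\sqrt n)$. By Lemma \ref{lem:mom}, for
$0\le\alpha\le1+\beta$,
\[
|F_n^{(j)}(\alpha)|\le Cn^{-j/2}E\bigl[\|a\|^j(1+\|\xi_n\|+\|a\|)^j\bigr].
\]
This is $O(n^{-j/2})$ for $j\le3$, and for all $j$ if the model has all moments.
So we may use the Taylor expansion at $\alpha=0$. Each $n^{j/2}F_n^{(j)}(0)$ has
the form $EG_n(\xi_n)$ for a replica functional $G$. Since $E_Xa=\sqrt K$,
\[
nF_n'(0)=E\av t_{n,\xi_n},\qquad
-nF_n''(0)=EE_X\Var_{n,\xi_n}(\sqrt t\,\bar a)+n^{-1}E\Var_{n,\xi_n}(t).
\]
Gaussian integration by parts gives
$E\av{\sqrt t\,\xi}_{n,\xi}=\beta EE_X\Var_{n,\xi}(\sqrt t\,\bar a)$. Thus, once
$\xi_n$ is replaced by $\xi$, the two main terms combine to $E\av T_{n',\xi}$ for
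each observable.

We make the replacement by Lindeberg's method; see \cite{GH} for expansions of
this kind. The derivative of $\av H_{n,\zeta}$ in $\zeta$ in the direction $b$ is
$\beta(\av{H\sqrt t\,b}-\av H\av{\sqrt t\,b})$. Hence a replica functional with
$\sum_li_l\le i$ satisfies $\|D^jG_n(\zeta)\|\le C(1+\|\zeta\|)^{i+j}$, uniformly
in $n$. For the two main terms $i=2$. The remainder of their second order Taylor
formula with increment $b$ is at most $C(1+\|\zeta\|)^5\|b\|^3$. For $\|b\|\le1$
this follows from the third derivative, and for $\|b\|>1$ by bounding each term
separately. Replace the summands of $\xi_n$ one by one with independent copies of
$\xi/\sqrt n$. The first two moments agree and the partial sums have bounded
fifth moments, so the total error is $O(n^{-1/2})$.

Now assume all moments, and put $\epsilon=n^{-1/2}$. Consider the commuting
operators $\mathsf PG(\zeta)=EG(\zeta+\epsilon\bar a)$ and
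$\mathsf QG(\zeta)=EG(\zeta+\epsilon\xi)$, with the index $n$ of $G$ held fixed.
Their formal Taylor series in $\epsilon$ agree through order two. The
coefficients commute and map replica functionals to replica functionals. So the
formal series
\[
\mathsf U(\sigma)=\exp\bigl(\sigma\epsilon^{-2}(\log\mathsf P-\log\mathsf Q)\bigr)
=1+\sum_{j\ge1}\epsilon^j\mathsf U_j(\sigma)
\]
has coefficients polynomial in $\sigma$, and
$\mathsf P\mathsf U(\sigma)=\mathsf Q\mathsf U(\sigma+\epsilon^2)$. Let
$\mathsf U^*$ be its truncation after $\epsilon^{J+1}$. Taylor's formula gives,
for $0\le\sigma\le1$,
\[
|\mathsf P\mathsf U^*(\sigma)G-\mathsf Q\mathsf U^*(\sigma+\epsilon^2)G|(\zeta)
\le C\epsilon^{J+2}(1+\|\zeta\|)^C .
\]
Take $\sigma=i/n$, apply $\mathsf P^{n-1-i}\mathsf Q^i$ at $\zeta=0$, and sum
over $0\le i<n$. The sum telescopes to
$EG_n(\xi_n)=E[(\mathsf U^*(1)G_n)(\xi)]+O(\epsilon^J)$, which completes the
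proof.
\end{proof}

\section{Expansion below the Critical Order}\label{sec:exp}

In this section, we expand the posterior for each $\xi$, and then find how far
the expansion can be averaged. Call a random variable \emph{tame} if its absolute
value is at most $C_\eta e^{\eta\|\xi\|^2}$ for every $\eta>0$. Tame variables
have all moments. Put
\[
C_0=\int_0^\infty t^{\lambda-1}\cD_{\lambda,m-1}
[e^{-\beta t+\beta\sqrt t\,\xi}]\,dt,\qquad
z_n[F]=\frac{\int Fe^{-\beta t+\beta\sqrt t\,\xi}\,d\mu}
{C_0\,n^{-\lambda}(\log n)^{m-1}},
\]
and $z_n=z_n[1]$. Then $\av F_{n,\xi}=z_n[F]/z_n$.

\begin{lemma}\label{lem:Z}
For every $R_0\ge1$ there are $B,p,B'$ such that the event
\[
\Omega_n=\{\|\xi\|_\infty^2\le B\log\ell,\ \|\xi\|^2\le B'\log\ell\}
\]
satisfies $P(\Omega_n^c)=O(\ell^{-R_0})$, and on $\Omega_n$, for
$F=t^{i/2}b(u)$,
\begin{equation}\label{eq:Z}
z_n[F]=\sum_{r\in\Lambda}\ell^{-r}z^{(r)}[F]+O(\ell^{-R_0}\|b\|).
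\end{equation}
The sum is finite and includes all $r\le R_0$. Its terms do not depend on $R_0$
and have the following properties.
\begin{itemize}
\item[(a)] $z^{(r)}[F]$ is a polynomial in $\log n$, constant if $r=0$ or
$m\ge2$. Also $z^{(0)}[1]=1$, and $z^{(0)}[F]$ depends on $b$ only through its
values on $\Sigma_0$.
\item[(b)] The coefficients of $z^{(r)}[F]$ are bounded by a tame variable times
$\|b\|e^{\beta(M_r-M_0)}$. Here the maximum defining $M_r$ may be restricted to
the support of $b$. The term vanishes if that support misses $\Sigma_r$.
\item[(c)] The operator $\ell\,\partial/\partial\ell$ may be applied to
eq.(\ref{eq:Z}) term by term.
\end{itemize}
Moreover, $C_0e^{-\beta M_0}$ and its reciprocal are tame.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:mellin} to $\Psi=Fe^{-\beta t+\beta\sqrt t\,\xi}$. Its
derivatives are bounded by
$C\|b\|(1+\|\xi\|)^C(1+t)^Ce^{-\beta t+\beta\sqrt t\,\xi(u)}$. If $y\ge0$ and
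$\xi(u)\le2y$, then $-t+\sqrt t\,\xi(u)\le y^2-(\sqrt t-y)^2$. Hence
\[
|\Psi|_p\le C\|b\|(1+\|\xi\|)^Ce^{\beta\|\xi\|_\infty^2/4},
\]
when the Sobolev index is large enough. The coefficient of $n^{-r}(\log n)^j$
satisfies the same bound, with $\|\xi\|_\infty$ replaced by the maximum of
$\xi_+$ on $F_{r,j}\cap\operatorname{supp}b$. The set $F_{r,j}$ is empty if
$r<\lambda$, or if $r=\lambda$ and $j\ge m$. If $m=1$, then
$F_{\lambda+r,j}\subset\Sigma_r$. If $m\ge2$, then
$F_{\lambda,m-1-r}=\Sigma_r$.

In particular $C_0e^{-\beta M_0}$ is tame. For the reverse bound, restrict the
integral to $\sqrt t-\sqrt{M_0}\in[1,2]$ and to the ball of radius $\eta$ around
a maximizer of $\xi$ on $\Sigma_0$. By compactness, all such balls have
$\cD_{\lambda,m-1}$-measure at least $c_\eta$. On this region,
$-t+\sqrt t\,\xi\ge M_0-C(1+\|\xi\|)-C\eta\|\xi\|^2$. Hence $e^{\beta M_0}/C_0$
is tame, and (a) and (b) follow.

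Choose $B$ by Fernique's theorem. In Lemma \ref{lem:mellin}, take
$R=\lambda+\beta B/4+R_0+1$ if $m=1$, and $R=\lambda+1/(2Q)$ if $m\ge2$. Then
choose the Sobolev index, and finally choose $B'$ by Fernique's theorem. This
gives the remainder in eq.(\ref{eq:Z}). For (c), note that $n\partial_n$ acts as
$t\partial_t$ on $\Psi$. Apply Lemma \ref{lem:mellin} to $t\partial_t\Psi$ and
integrate by parts in $t$. When $m\ge2$, the extra factor $\ell$ in the remainder
is absorbed by $n^{-1/(2Q)}$.
\end{proof}

Estimates on $\Omega_n$ will always be for large $n$ and uniform on $\Omega_n$.
There a tame variable is at most $\ell^{o(1)}$. The term of order $r$ in
eq.(\ref{eq:Z}) is therefore at most $\ell^{o(1)}\|b\|w_r$, where
\begin{equation}\label{eq:w}
w_r=\ell^{-r}e^{\beta(M_r-M_0)}\le\omega^r,\qquad\omega=N/\ell .
\end{equation}
The inequality holds because $M_r=M_{r'}$, where $r'$ is the largest element of
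$\Delta\cup\{0\}$ not exceeding $r$.

We next need local estimates. For $0<\eta<1$, cover $\cM$ by finitely many small
balls $U_i$ of radius at most $\eta$, with centers $u^i$. Take a subordinate
smooth partition of unity $\psi_i$ with $\psi_i(u^i)>0$. Put
$z_{n,i}=z_n[\psi_i]$ and $y_i=\xi(u^i)_+/2$. If $u^i\in\Sigma$, put
$\delta_i=\delta(u^i)$.

\begin{lemma}\label{lem:loc}
There is $C$, independent of $\eta$, such that on $\Omega_n$, for
$u^i\in\Sigma$,
\begin{equation}\label{eq:loc}
\ell^{-\delta_i-C\eta}e^{\beta(y_i^2-M_0)}\le z_{n,i}\le
z_n\bigl[1_{U_i}e^{\beta(\sqrt t-y_i)^2/2}\bigr]\le
\ell^{-\delta_i+C\eta}e^{\beta(y_i^2-M_0)} .
\end{equation}
The last inequality also holds if the integral is taken against $u^hdu$ instead
of $\mu$. If $u^i\notin\Sigma$, then $z_n[(1+t)\psi_i]$ is smaller than every
power of $1/\ell$. Finally, $z_n\ge\ell^{-o(1)}w_r$ for every $r\ge0$.
\end{lemma}

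\begin{proof}
If $K(u^i)>0$, then $t\ge cn$ on $U_i$, and the contribution is exponentially
small in $n$. Let $K(u^i)=0$, and put
$V_i=n^{-\lambda(u^i)}(\log n)^{m(u^i)-1}$. On $U_i$ we have
$|\xi-\xi(u^i)|\le C\eta\|\xi\|$, so
\[
-t+\sqrt t\,\xi\le y_i^2-\tfrac34(\sqrt t-y_i)^2+C\eta\|\xi\|^2 .
\]
For $j>\lambda(u^i)$ we have
$e^{-\beta(\sqrt t-y_i)^2/4}\le C(1+y_i)^{2j}(1+t)^{-j}$, and (\ref{eq:up})
gives $\int_{U_i}(1+t)^{-j}u^hdu=O(V_i)$. So the unnormalized integral in the
third member of (\ref{eq:loc}) is at most $\ell^{C\eta}V_ie^{\beta y_i^2}$.

For the lower bound, restrict to a ball around $u^i$ on which $\psi_i$ is bounded
below, and to $1\le t/(1+y_i)^2\le1+\eta$. This set has measure at least $cV_i$,
by (\ref{eq:low}) and $y_i^2=O(\log n)$. On it,
$-t+\sqrt t\,\xi\ge y_i^2-C(1+\|\xi\|)-C\eta\|\xi\|^2$. So the unnormalized
integral of $\psi_i$ is at least $\ell^{-C\eta}V_ie^{\beta y_i^2}$.

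Since $C_0=\ell^{o(1)}e^{\beta M_0}$, we obtain (\ref{eq:loc}). If $K(u^i)=0$ and
$u^i\notin\Sigma$, then $\ell=\log n$ and $\lambda(u^i)>\lambda$, which gives the
claimed decay. Lastly, a maximizer of $\xi$ on $\Sigma_r$ lies in some $U_i$.
Then $u^i\in\Sigma_r$ and $y_i^2\ge M_r-C\eta\log\ell$. Hence
$z_n\ge\ell^{-C\eta}w_r$, and $\eta$ is arbitrary.
\end{proof}

Put $T_\infty=z^{(0)}[T]$, which is tame. Integration by parts in $t$ gives
$z^{(0)}[\beta(t-\frac12\sqrt t\,\xi)]=\lambda$. The singular fluctuation of
\cite{W2010} is $\nu=\frac12Ez^{(0)}[\sqrt t\,\xi]$. Hence
$ET_\infty=c_1\lambda+c_2\nu$. Define
\[
\Gamma_n=\frac{S_n}{z_n},\qquad
S_n=\begin{cases}z_n[T]-T_\infty z_n&(c_2\ne0),\\
-\ell\,\partial z_n/\partial\ell&(c_2=0).\end{cases}
\]
When $c_2=0$, $\Gamma_n$ equals $\av T_{n,\xi}-\lambda$ if $m=1$, and
$(\av T_{n,\xi}-\lambda)\log n+m-1$ if $m\ge2$. So in all cases $E\Gamma_n$ is
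the deviation $e_n$ with $O_n$ replaced by $E\av T_{n,\xi}$. By Lemma
\ref{lem:Z}, $S_n$ has an expansion like (\ref{eq:Z}), with the same bounds and
with no term of order zero.

\begin{lemma}\label{lem:ratio}
Let $H_n$ be either $\Gamma_n$ or a product
$\prod_l\av{t^{i_l/2}b_l}_{n,\xi}$ with $\|b_l\|\le1$. Let
$\sum_{r\in\Lambda}\ell^{-r}H^{(r)}$ be the series obtained from
eq.(\ref{eq:Z}) by formal division. For $0<\rho\le R_0$,
\begin{equation}\label{eq:ratio}
\Bigl|H_n-\sum_{r<\rho}\ell^{-r}H^{(r)}\Bigr|\le\ell^{o(1)}\omega^\rho
\qquad\text{on }\Omega_n .
\end{equation}
If $\rho<s$, the expectation of the left side over $\Omega_n^c$ is smaller than
any prescribed power of $1/\ell$ when $R_0$ is large, and
\begin{equation}\label{eq:mean}
EH_n=\sum_{r<\rho}\ell^{-r}EH^{(r)}+O(\ell^{-\rho+o(1)}).
\end{equation}
The estimates are uniform in the $b_l$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:mom}, $|H_n|$ is everywhere at most $\ell$ times a tame
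variable. On $\Omega_n$ we have $|H_n|\le\ell^{o(1)}$. This also follows from
Lemma \ref{lem:mom}, except for $\Gamma_n$ with $m\ge2$ and $c_2=0$. In that
case Lemma \ref{lem:loc} gives
$|S_n|\le\ell^{o(1)}\max_rw_r\le\ell^{o(1)}z_n$.

Each $\ell^{-r}H^{(r)}$ is a finite sum of products of terms of (\ref{eq:Z})
whose orders add up to $r$. So the coefficients of $H^{(r)}$ are bounded by a
tame variable times $N^r$.

Fix $\eta>0$, and suppose first that $\omega\le\ell^{-\eta}$. By (\ref{eq:w}),
$z_n-1$ is bounded by a negative power of $\ell$. Expand $1/z_n$ in a geometric
series. Every omitted product is at most $\ell^{o(1)}\omega^\rho$, including
those that contain a remainder of (\ref{eq:Z}), because
$\ell^{-R_0}\le\omega^\rho$. If instead $\omega>\ell^{-\eta}$, the left side of
(\ref{eq:ratio}) is at most
$\ell^{o(1)}\max(1,\omega^\rho)\le\ell^{\eta\rho+o(1)}\omega^\rho$. As $\eta$ is
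arbitrary, (\ref{eq:ratio}) follows.

Let $\rho<s$, and choose $c>0$ with $(1+c)\rho<s$. By Lemma \ref{lem:tail}, the
coefficients of $H^{(r)}$ for $r<\rho$ lie in $L^{1+c}$. H\"older's inequality
bounds the expectation over $\Omega_n^c$ by $\ell^{1+o(1)-R_0c/(1+c)}$. The
expectation over $\Omega_n$ is at most $\ell^{-\rho+o(1)}E[N^\rho]$.
\end{proof}

We now obtain the higher order form of the universal law.

\begin{theorem}\label{thm:1}
Assume (A1)--(A3), and let $0<\rho<\theta/\beta$. If $m=1$ and $\rho\ge1/2$,
assume also that the model has all moments. Then, for each of the six
observables,
\begin{equation}\label{eq:main1}
e_n=\sum_{r\in\Lambda,\ 0<r\le\rho}P_r\,\ell^{-r}+o(\ell^{-\rho}).
\end{equation}
Here $P_r$ does not depend on $\rho$. It is a polynomial in $\log n$ if $m=1$,
and a constant if $m\ge2$. In particular, if $\beta=1$ and $m\ge2$, then for
every $\rho<\min(1,\theta)$,
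\[
E[B_g]=L_0+\frac\lambda n-\frac{m-1}{n\log n}
+o\Bigl(\frac1{n(\log n)^{1+\rho}}\Bigr).
\]
If $\beta=1$ and $m=1$, then $E[B_g]=L_0+\lambda/n+o(n^{-1-\rho})$ for every
$\rho<\min(1/Q,\theta)$.
\end{theorem}

\begin{proof}
Apply eq.(\ref{eq:mean}) with a slightly larger $\rho$. It shows that
$E\Gamma_n$ has an expansion of the form (\ref{eq:main1}). It remains to add the
corrections in Lemma \ref{lem:gauss}. These are negligible if $m\ge2$, or if
$m=1$ and $\rho<1/2$. Otherwise, eq.(\ref{eq:mean}) and multilinearity in the
$b_l$ expand each $n^{-j/2}EG_n^{(j)}(\xi)$ to every order below $s+j/2$. The
orders lie in $\Lambda$ because $Q$ is even. Replacing $n$ by $n-1$ and
multiplying by $n/(n-1)$ preserves the form of the expansion. The $P_r$ are
independent of $\rho$ by uniqueness of asymptotic expansions.
\end{proof}

\section{Behavior at the Critical Order}

In this section, we show that the expansion breaks down at order $s$. The main
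contribution comes from samples with $N$ close to $\ell$. The following lemma
shows that their contributions do not cancel. Put $\varsigma=-1$ if $c_2<0$, and
$\varsigma=1$ otherwise.

\begin{lemma}\label{lem:pos}
There is $c>0$ such that, on $\Omega_n$, we have $z_n\ge1-\ell^{-c}$ and
$\varsigma\Gamma_n\ge-\ell^{-c}$, and moreover $\varsigma\Gamma_n\ge c$ whenever
$z_n\ge2$.
\end{lemma}

\begin{proof}
Use the partition of Lemma \ref{lem:loc} with a small fixed $\eta$. Inserting
$\psi_i$ in the integrals gives $z_n=\sum_iz_{n,i}$ and $S_n=\sum_iS_{n,i}$. The
terms with $u^i\notin\Sigma$ are $O(\ell^{-c})$.

The function $\sum_{\delta_i=0}\psi_i$ equals one on $\Sigma_0$. On its support,
$\xi_+^2/4\le M_0+C\eta\log\ell$. By Lemma \ref{lem:Z}, its terms of order $r>0$
are at most $\ell^{-r+C\eta}$. Hence
\begin{equation}\label{eq:zero}
\sum_{\delta_i=0}z_{n,i}=1+O(\ell^{-c}),\qquad
\sum_{\delta_i=0}S_{n,i}=O(\ell^{-c}).
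\end{equation}
Since all $z_{n,i}$ are positive, the bound on $z_n$ follows. It now suffices to
prove
\begin{equation}\label{eq:claim}
\varsigma S_{n,i}\ge c\,z_{n,i}-O(\ell^{-c})\qquad(\delta_i>0),
\end{equation}
because then $\varsigma S_n\ge c(z_n-1)-O(\ell^{-c})$. There are three cases.

Firstly, let $c_2\ne0$, and write $\av F_i=z_n[F\psi_i]/z_{n,i}$. By
(\ref{eq:loc}) and Jensen's inequality,
$\av{(\sqrt t-y_i)^2}_i\le C\eta\log\ell$ for $u^i\in\Sigma$. Since
$\|\xi\|^2=O(\log\ell)$, both $\av t_i$ and $\frac12\av{\sqrt t\,\xi}_i$ are
within $C\sqrt\eta\log\ell$ of $y_i^2$. Hence
\[
|\av T_i-c_2y_i^2|\le C\sqrt\eta\log\ell .
\]
By (\ref{eq:zero}), $T_\infty$ is within $o(1)$ of the average of the $\av T_i$
over $\delta_i=0$, with weights proportional to $z_{n,i}$. For these indices
$y_i^2\le M_0$. By (\ref{eq:loc}), those with $y_i^2<M_0-\sqrt\eta\log\ell$ have
weight $O(\ell^{-c})$. Therefore $|T_\infty-c_2M_0|\le C\sqrt\eta\log\ell$.

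Now let $\delta_i>0$, and recall $S_{n,i}=z_{n,i}(\av T_i-T_\infty)$. If
$z_{n,i}\le\ell^{-\delta_i/2}$, both $z_{n,i}$ and $S_{n,i}$ are $O(\ell^{-c})$.
Otherwise (\ref{eq:loc}) gives
$\beta(y_i^2-M_0)\ge(\delta_i/2-C\eta)\log\ell$. For small $\eta$ it follows
that $\varsigma(\av T_i-T_\infty)\ge c\log\ell$. This proves (\ref{eq:claim}).

Secondly, let $c_2=0$ and $m\ge2$. The support of $\psi_i$ misses $\Sigma_r$ for
$r<\delta_i$. So the expansion of $z_{n,i}$ starts at order $\delta_i$, and its
coefficients are at most $\ell^{C\eta}e^{\beta(y_i^2-M_0)}$. By Lemma
\ref{lem:Z}(c) and (\ref{eq:loc}),
\[
S_{n,i}=\delta_iz_{n,i}+O(\ell^{-1+C\eta}z_{n,i})+O(\ell^{-R_0}),
\]
which proves (\ref{eq:claim}).

Lastly, let $c_2=0$ and $m=1$. Let $I=\{j:u^i_j=0,\ k_j>0\}$. Fix $0<\alpha<1$
with $2\alpha<\min\Delta$, independently of $\eta$, and consider the vector
field
\[
\cV=\sum_{j\in I}\frac{\chi_ju_j}{2k_j}\frac\partial{\partial u_j},\qquad
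\chi_j=\frac{u_j^{-\alpha}}{\sum_{l\in I}u_l^{-\alpha}} .
\]
We have $\sum_I\chi_j=1$ and $|u_j\partial_j\chi_j|\le\alpha\chi_j$. On $U_i$ we
also have $\chi_ju_j\le(\min_Iu_l)^\alpha=O(K^{\alpha'})$, where
$\alpha'=\alpha/(dQ)$. Consequently
\[
u^{-h}\operatorname{div}(u^h\cV)\ge\lambda(u^i)-\alpha,\qquad
\cV t=t\,(1+O(K^{\alpha'})).
\]
Put $\Psi(t,u)=e^{-\beta t+\beta\sqrt t\,\xi(u)}$. The divergence of
$u^h\phi\psi_i\Psi(nK,u)\cV$ has integral zero over the cube. Indeed, for
$j\in I$ the $j$th component vanishes at $u_j=0$, and $\psi_i$ vanishes at
$u_j=1$. Expanding the divergence gives
\[
-\int\psi_i\,t\partial_t\Psi\,d\mu\ge(\lambda(u^i)-\alpha)\int\psi_i\Psi\,d\mu
-C_\eta(1+\|\xi\|)\int_{U_i}K^{\alpha'}(1+t)\Psi\,u^hdu .
\]
The left side is $-n\partial_n\int\psi_i\Psi\,d\mu$. Since $K=t/n$, Lemma
\ref{lem:loc} bounds the last term by $n^{-\alpha'+C\eta}\int\psi_i\Psi\,d\mu$.
For small $\eta$ we obtain $S_{n,i}\ge(\delta_i-\alpha-o(1))z_{n,i}$, which
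proves (\ref{eq:claim}).
\end{proof}

\begin{theorem}\label{thm:2}
Assume (A1)--(A3), $\theta<\infty$, and $s=\theta/\beta\notin\Lambda$. If $m=1$
and $s>1/2$, assume also that the model has all moments. Let
$\Delta^*=\{r\in\Delta:\theta_r=\theta\}$ and $r^*=\min\Delta^*$. Suppose that
$s<r^*$ or that $\Delta^*=\{r^*\}$. Then, for each of the six observables,
\begin{equation}\label{eq:main2}
e_n-\sum_{r\in\Lambda,\ 0<r<s}P_r\,\ell^{-r}
=\varsigma\,(-1)^{\lfloor s/r^*\rfloor}\,\ell^{-\theta/\beta+o(1)} .
\end{equation}
In particular, eq.(\ref{eq:main2}) holds for every model with $\theta<\infty$
when $\beta>Q\theta$. If $m=2$, it holds whenever $\theta/\beta$ is finite and
not an integer.
\end{theorem}

\begin{proof}
The last two statements are special cases, because $s<1/Q$ in the first and
$\Delta=\{1\}$ in the second. The corrections in Lemma \ref{lem:gauss}, and the
change from $n$ to $n-1$, are negligible or have expansions beyond order $s$, as
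in the proof of Theorem \ref{thm:1}. So it suffices to prove (\ref{eq:main2})
for $E\Xi_n$, where
\[
\Xi_n=\Gamma_n-\sum_{r<s}\ell^{-r}H^{(r)}
\]
and the $H^{(r)}$ are the coefficients of $\Gamma_n$ in Lemma \ref{lem:ratio}.

Choose $\gamma>0$ such that $[s-\gamma,s+\gamma]$ misses $\Lambda$. Take $R_0$ so
large that $P(\Omega_n^c)$ and $E[|\Xi_n|;\Omega_n^c]$ are $O(\ell^{-s-1})$.
Using (\ref{eq:ratio}) with $\rho=s\pm\gamma$, we get on $\Omega_n$
\begin{equation}\label{eq:two}
|\Xi_n|\le\ell^{o(1)}\min(\omega^{s-\gamma},\omega^{s+\gamma}).
\end{equation}
The minimum is at most one. It is also at most $\omega^\rho$ for
$s-\gamma/2<\rho<s$. Letting $\rho\uparrow s$ in Lemma \ref{lem:tail} gives
$E|\Xi_n|\le\ell^{-s+o(1)}$.

For the lower bound, fix $\epsilon_0\in(0,1)$ with
$(1-\epsilon_0)\theta_r>\theta$ for all $r\in\Delta\setminus\Delta^*$. For a small
$\epsilon>0$, put
\[
\cE_n=\Omega_n\cap\{\ell^{-\epsilon}\le\omega\le\ell^\epsilon\}\cap
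\{N_r\le\ell^{1-\epsilon_0}\text{ for all }r\in\Delta\setminus\Delta^*\}.
\]
Where the second condition fails, the minimum in (\ref{eq:two}) is at most
$\ell^{-\epsilon\gamma/2}\omega^\rho$ for the same values of $\rho$. The third
condition fails with probability $O(\ell^{-s-c})$, by Lemma \ref{lem:tail}. Here
and below, $c$ and $C$ do not depend on $\epsilon$ once it is small. Hence
\begin{equation}\label{eq:out}
E[|\Xi_n|;\cE_n^c]=O(\ell^{-s-\epsilon\gamma/3}+\ell^{-s-c}),\qquad
P(\cE_n)\le\ell^{-s+s\epsilon+o(1)} .
\end{equation}

On $\cE_n$ we have $w_r\le\ell^{r\epsilon}$ for $r\in\Delta^*$, and
$w_r\le\ell^{-r\epsilon_0}$ for $r\in\Delta\setminus\Delta^*$. For any other
positive $r\in\Lambda$, we have $w_r=\ell^{r'-r}w_{r'}$ for some
$r'\in\Delta\cup\{0\}$ with $r'<r$. So in the expansions of $S_n$ and $z_n-1$,
the terms with order in $\Delta^*$ are $O(\ell^{C\epsilon})$, and all others are
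$O(\ell^{-c})$.

Put $J=\lfloor s/r^*\rfloor$. Up to $O(\ell^{-c})$, the only products in
$\sum_{r<s}\ell^{-r}H^{(r)}$ are those all of whose factors have order in
$\Delta^*$. If $s<r^*$, there are none, and $J=0$. If $\Delta^*=\{r^*\}$, they
consist of one factor from $S_n$ and $j<J$ factors from $1-z_n$. In both cases,
on $\cE_n$,
\[
\Xi_n=\frac{S_n}{z_n}-S_n\sum_{j<J}(1-z_n)^j+O(\ell^{-c})
=\Gamma_n(1-z_n)^J+O(\ell^{-c}).
\]
By Lemma \ref{lem:pos} and $|\Gamma_n|\le\ell^{o(1)}$, it follows that
\begin{equation}\label{eq:sign}
\varsigma(-1)^J\Xi_n\ge c\,1_{\{z_n\ge2\}}-\ell^{-c}\qquad\text{on }\cE_n .
\end{equation}
Fix $\epsilon$ so small that $s\epsilon<c/2$, and let $0<\epsilon'<\epsilon$. If
$\omega>\ell^{\epsilon'}$, then $w_r=\omega^r$ for some $r\in\Delta$, so
$z_n\ge2$ on $\Omega_n$ by Lemma \ref{lem:loc}. For small $\epsilon'$, Lemma
\ref{lem:tail} gives
\begin{align*}
P(\cE_n\cap\{z_n\ge2\})&\ge P(N>\ell^{1+\epsilon'})-P(N>\ell^{1+\epsilon})
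-O(\ell^{-s-c})\\
&=\ell^{-s-s\epsilon'+o(1)} .
\end{align*}
When $\epsilon'$ is small, this dominates the errors from (\ref{eq:out}) and
(\ref{eq:sign}). Letting $\epsilon'\downarrow0$, we obtain
$\varsigma(-1)^JE\Xi_n\ge\ell^{-s-o(1)}$.
\end{proof}

\section{Discussion}

We comment on the invariance of $\theta$, on its value in examples, and on the
scope of the theorems.

\subsection{Birational Invariance}

The definition (\ref{eq:theta}) uses a resolution, but $\theta$ can be read from
the learning curves. For the observable $Y_g$,
\[
\theta=\lim_{\beta\to\infty}\ \beta\,\liminf_{n\to\infty}
\frac{-\log|e_n|}{\log\ell}.
\]
For $\theta<\infty$, this is Theorem \ref{thm:2} with $\beta>Q\theta$. For
$\theta=\infty$, Theorem \ref{thm:1} shows that the lower limit is at least $1/Q$
for every $\beta$. So $\theta$ is a birational invariant in the sense of
\cite{W2010}. Unlike $\nu$, it is independent of $\beta$.

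\subsection{Examples}

If $q=p_0$, then $K\ge E_X[f+e^{-f}-1]$, and Fatou's lemma gives $E_Xa^2\le2$ on
$\{K=0\}$. Hence $M_r(\zeta_v)\le1/2$ in (\ref{eq:theta}), and $\theta_r\ge r$.
In particular, $\theta\ge1$ for every realizable model with $m\ge2$.

The next two models are realizable and have all moments. We take uniform priors
and $\beta=1$. For unit vectors $\mathbf e,\mathbf e'$ at angle $\alpha$, the
maximum of $(v,\mathbf e')^2-(v,\mathbf e)^2$ over unit vectors $v$ is
$\sin\alpha$.

Firstly, let $q$ be the standard normal density on $\RR^2$. Let $p(x|w)$ be
normal with identity covariance and mean $w^3(w-1)\mathbf e_w$, where
\[
\mathbf e_w=(\cos\alpha w,\ \sin\alpha w),\qquad -1\le w\le2,\qquad
0<\alpha\le\pi/2 .
\]
Then $K=w^6(w-1)^2/2$, so $\lambda=1/6$, $m=1$ and $\Delta=\{1/3\}$. On the two
sides of each zero $w=0,1$, we have $a=\pm\sqrt2\,(x,\mathbf e_w)$. Therefore
\[
\theta=\frac1{3\sin\alpha}.
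\]
Neither $K$ nor $\nu$ depends on $\alpha$, so $\theta$ is not determined by the
zeta function and the singular fluctuation. If $\sin\alpha$ is irrational, then
$E[B_g]$ consists of finitely many terms of rational order and a term
$\pm n^{-1-\theta+o(1)}$ of irrational order.

Secondly, consider the network $y=w_1\tanh(w_2x)+\text{noise}$, with
$|w_1|\le1$ and $|w_2|\le b_0$. The noise is standard normal, $x$ is uniform on
$[-1,1]$, and the true regression function is zero. Then $K$ is $w_1^2w_2^2$
times a positive function, so $\lambda=1/2$ and $m=2$. Let $\mathbf e_b$ be the
unit vector in $L^2$ proportional to $\tanh(bx)/b$, with $\mathbf e_0$
proportional to $x$. On $\{K=0\}$ we have $a=\pm\sqrt2\,y\,\mathbf e_{w_2}(x)$,
and $\Sigma_0$ lies over the origin. Therefore
\[
\frac1\theta=\max_{|b|\le b_0}\sin\angle(\mathbf e_0,\mathbf e_b).
\]
This $\theta$ is finite and continuous in $b_0>0$, and tends to infinity as
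$b_0\to0$. Whenever it is not an integer,
\[
n(E[B_g]-L_0)=\frac12-\frac1{\log n}
+\sum_{1\le r<\theta}\frac{P_r}{(\log n)^{1+r}}
+\frac{(-1)^{\lfloor\theta\rfloor}}{(\log n)^{1+\theta+o(1)}} .
\]
In neither example can the expansion be continued by a term $n^{-r}(\log n)^j$
with rational $r$ and integer $j$. A maximal sine of this kind already appears in
\cite{Kariya}, where a bound on it is a sufficient condition for integrability.
Here it gives the exact order at which the expansion ends.

\subsection{Typical Samples and Averages}

For a fixed field $\xi$, the posterior has an expansion of every order. A less
singular part of $\cM$ loses a factor $\ell^{-r}$ in volume, but it gains
$e^{\beta(M_r-M_0)}$ by fitting the noise. This competition between energy and
volume is the known mechanism of Bayesian phase transitions \cite{W2018}. Theorem
\ref{thm:2} shows that the rare samples for which the energy wins determine the
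accuracy of the average learning curve.

We have not determined the factor $\ell^{o(1)}$ in eq.(\ref{eq:main2}). If
$s\in\Lambda$, or if $s>r^*$ and $\Delta^*$ has several elements, then Theorem
\ref{thm:1} applies but we have not proved a matching lower bound.
Nonrenormalizable problems \cite{W2010,NW} are not treated here.

\section{Conclusion}

We defined the critical exponent $\theta$ of a renormalizable learning problem,
and extended the universal law to an asymptotic expansion of every order below
$\theta/\beta$. This proves that the multiplicity enters the Bayes generalization
error through the term $-(m-1)/(n\log n)$. We also showed that $\theta$ is
optimal for every model, and that it can be irrational. Finding the amplitude of
the critical term remains an open problem.

\begin{thebibliography}{99}
\bibitem{AGV} V. I. Arnold, S. M. Gusein-Zade, A. N. Varchenko.
\emph{Singularities of Differentiable Maps}, Vol.~II. Birkh\"auser, 1988.
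\bibitem{Bogachev} V. I. Bogachev. \emph{Gaussian Measures}. American
Mathematical Society, 1998.
\bibitem{GH} F. G\"otze, C. Hipp. Asymptotic expansions in the central limit
theorem under moment conditions. \emph{Z. Wahrsch. Verw. Gebiete} 42, 67--87,
1978.
\bibitem{Hironaka} H. Hironaka. Resolution of singularities of an algebraic
variety over a field of characteristic zero. \emph{Ann. of Math.} 79, 109--326,
1964.
\bibitem{Kariya} N. Kariya. Resolving structure in singular Bayesian learning:
sample insertion, thermodynamic geometry, and higher-order response.
arXiv:2612.41807.
\bibitem{Komaki} F. Komaki. On asymptotic properties of predictive
distributions. \emph{Biometrika} 83, 299--313, 1996.
\bibitem{LT} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}.
Springer, 1991.
\bibitem{Lin} S. Lin. Ideal-theoretic strategies for asymptotic approximation of
marginal likelihood integrals. arXiv:1003.5338.
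\bibitem{NW} S. Nagayasu, S. Watanabe. Asymptotic behavior of free energy when
optimal probability distribution is not unique. arXiv:2012.08338.
\bibitem{W2001} S. Watanabe. Algebraic analysis for nonidentifiable learning
machines. \emph{Neural Computation} 13, 899--933, 2001.
\bibitem{W2009} S. Watanabe. \emph{Algebraic Geometry and Statistical Learning
Theory}. Cambridge University Press, 2009.
\bibitem{W2010} S. Watanabe. Asymptotic learning curve and renormalizable
condition in statistical learning theory. \emph{J. Phys.: Conf. Ser.} 233,
012014, 2010. arXiv:1001.2957.
\bibitem{WJMLR} S. Watanabe. Asymptotic equivalence of Bayes cross validation
and widely applicable information criterion in singular learning theory.
\emph{J. Mach. Learn. Res.} 11, 3571--3594, 2010.
\bibitem{W2018} S. Watanabe. \emph{Mathematical Theory of Bayesian Statistics}.
CRC Press, 2018.
\end{thebibliography}

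\end{document}
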